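\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ml}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\allowdisplaybreaks

\title{\bf Near-Optimal Oracle Complexity of Stochastic\\ PL-concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth saddle point problems that satisfy the Polyak--\L ojasiewicz (PL) condition in the minimization variable and are concave in the maximization variable. For couplings linear in the latter variable, Boroun, Alizadeh and Jalilzadeh find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients or $\mathcal O(\epsilon^{-2})$ exact gradients. Without assuming linearity, we reduce these counts to $\tO(\epsilon^{-2})$ and $\tO(\epsilon^{-1/2})$, and both exponents are optimal. We also determine how the stochastic complexity depends on the condition number $\kappa$. With noise variance $\nu^2$, the leading term of our bound is $\kappa^2\nu^2\epsilon^{-2}$, and we prove that every randomized algorithm needs $\kappa^{2-o(1)}\nu^2\epsilon^{-2}$ stochastic gradients. PL minimization needs only $\tO(\kappa\nu^2\epsilon^{-2})$, so a concave opponent costs a further factor of essentially $\kappa$.
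\end{abstract}

\section{Introduction}
The subject of this paper is the saddle point (SP) problem
\begin{align}\label{main}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \Phi(x,y)\triangleq\ml(x,y)-h(y).
\end{align}
Here $h$ is a known convex function, $\ml(x,\cdot)$ is concave, and $\ml(\cdot,y)$ satisfies the PL condition but need not be convex. The function $\ml$ is accessed through unbiased estimates of its gradient. We ask how many estimates are needed to find an approximately stationary pair $(x,y)$.

Boroun, Alizadeh and Jalilzadeh \cite{BAJ} studied this PL-concave class with two applications in mind. In imitation learning of linear quadratic regulators, $x$ is a policy and $y$ is a cost parameter. In distributionally robust learning, $x$ is a model and $y$ weights the training losses. Their main theorem gives a stochastic complexity of $\mathcal O(\epsilon^{-4})$, which is the rate of general nonconvex minimization. However, the PL condition makes the inner minimization globally solvable, and the resulting dual function is concave. Together these facts allow the rates of convex optimization.

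\subsection{Related Works}
{\bf Nonconvex-concave SP problems.} Without the PL condition, a stationary pair can be found with $\mathcal O(\epsilon^{-5})$ stochastic gradients \cite{ZZXD}. For convex-concave problems, $\tO(\epsilon^{-2})$ suffice \cite{CL}, but the analysis relies on monotonicity of the gradient operator, which fails for \eqref{main}.

{\bf PL condition.} When $h=0$, exchanging the players turns \eqref{main} into a nonconvex-PL problem. Smoothed alternating descent ascent \cite{YOLH} then needs $\mathcal O(\kappa\epsilon^{-2})$ exact or $\mathcal O(\kappa^2\epsilon^{-4})$ stochastic gradients; see \cite{PL26} for a deterministic lower bound on that larger class. One-sided Kurdyka--\L ojasiewicz conditions are treated in \cite{Zheng}. The faster rates of \cite{YKH} require the PL condition in both variables. We know of no earlier improvement of the exponents of \cite{BAJ} for \eqref{main}.

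For PL minimization, gradient descent is optimal \cite{YFL}. The stochastic lower bounds of \cite{MKT,OW} on the objective gap imply that $\Omega(\kappa\nu^2\epsilon^{-2})$ calls are needed to reach gradient norm $\epsilon$.

{\bf Techniques.} Our algorithm is assembled from known tools. These are proximal smoothing of the concave variable \cite{Cat}, multilevel Monte Carlo estimates of proximal points \cite{Giles,Asi}, recursive regularization \cite{AZ,Foster}, and accelerated stochastic approximation \cite{GL}. The last three are combined in \cite{Wu} for strongly convex-strongly concave subproblems. That the PL inequality survives maximization over $y$ was observed in \cite{YKH}. Our lower bound starts from the zero-chains and Bernoulli masks of \cite{CDHS1,Arj}.

\begin{table}[htb]
\centering
\caption{Gradient complexity of finding an $\epsilon$-stationary pair (NC: nonconvex; C: convex or concave). Dependence on $\kappa$ is not shown for \cite{BAJ}.}
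\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Reference&Problem&Deterministic&Stochastic\\\hline
\cite{CL}&C-C&$\tO(\epsilon^{-1})$&$\tO(\epsilon^{-2})$\\\hline
\cite{ZZXD}&NC-C&$\mathcal O(\epsilon^{-5/2})$&$\mathcal O(\epsilon^{-5})$\\\hline
\cite{YOLH}&NC-PL&$\mathcal O(\kappa\epsilon^{-2})$&$\mathcal O(\kappa^2\epsilon^{-4})$\\\hline
\cite{BAJ}&PL-C, linear in $y$&$\mathcal O(\epsilon^{-2})$&$\mathcal O(\epsilon^{-4})$\\\hline
Theorems \ref{th1} and \ref{th2}&PL-C&$\tO(\kappa\epsilon^{-1/2})$&$\tO(\kappa^2\epsilon^{-2})$\\\hline
Theorem \ref{th3}&PL-C&--&$\Omega(\kappa^{2-o(1)}\epsilon^{-2})$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}
The stationarity notion of \cite{BAJ} allows tolerance $\epsilon$ in $x$ and $r\epsilon$ in $y$. We treat every $r\ge1$.
(i) We give a method whose stochastic complexity has leading term $\tO((\kappa+\kappa^2/r^2)\nu^2\epsilon^{-2})$.
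(ii) With exact gradients, the same method needs $\tO(\kappa\epsilon^{-1/2})$ evaluations.
(iii) We prove a lower bound for all randomized algorithms that matches (i) up to logarithms and a factor subpolynomial in $\kappa/r^2$. The construction behind (iii) is the main new ingredient.

\section{Preliminaries}
{\bf Notations.} Norms are Euclidean unless marked otherwise. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The projection onto $\mathcal B$ is $\Pi_{\mathcal B}$, and $\prox_f(c)=\arg\min_y\{f(y)+\frac12\|y-c\|^2\}$. Put
\[
Y=\operatorname{dom}h,\qquad \varphi(y)=\inf_x\ml(x,y).
\]

\begin{definition}
Let $\mathcal R_x(x,y)=\|\nabla_x\ml(x,y)\|$ and $\mathcal R_y(x,y)=\dist(\nabla_y\ml(x,y),\partial h(y))$. A pair is $(\epsilon,r)$-stationary if $\mathcal R_x\le\epsilon$ and $\mathcal R_y\le r\epsilon$. When $r=1$ we call it $\epsilon$-stationary.
\end{definition}

\begin{assumption}\label{a1}
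(i) The function $h$ is proper, closed and convex. (ii) The function $\ml$ is continuously differentiable, $\ml(x,\cdot)$ is concave on $Y$, and for some $\mu>0$,
\[
\|\nabla_x\ml(x,y)\|^2\ge2\mu\,(\ml(x,y)-\varphi(y))\qquad(x\in\R^{d_x},\ y\in Y).
\]
(iii) The function $\varphi-h$ has a maximizer $y^*$.
\end{assumption}

\begin{assumption}\label{a2}
The gradient $\nabla\ml$ is $\ell$-Lipschitz on $\R^{d_x}\times Y$, and $\kappa\triangleq\ell/\mu\ge1$.
\end{assumption}

\begin{assumption}\label{a3}
An oracle call at $(x,y)\in\R^{d_x}\times Y$ uses fresh randomness and returns a vector $G$ with $\E G=\nabla\ml(x,y)$ and $\E\|G-\nabla\ml(x,y)\|^2\le\nu^2$.
\end{assumption}

We are given a starting pair $(x_0,y_0)$ with $\partial h(y_0)\neq\emptyset$, together with bounds
\[
D\ge\|y_0-y^*\|,\qquad \mathcal R_0\ge\mathcal R_x(x_0,y_0)+\mathcal R_y(x_0,y_0).
\]
The setting of \cite{BAJ} is a special case. In its notation, take $\ell=L_{xx}+L_{xy}$ and $\nu^2=\nu_x^2+\nu_y^2$, and take $y^*$ from a saddle point. We need no linearity in $y$, and we impose smoothness and the PL condition only for $y\in Y$.

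\section{Accelerated Method on the Smoothed Dual}
For a center $c\in\R^{d_y}$ define
\[
P(x,c)=\max_y\{\Phi(x,y)-\ell\|y-c\|^2\},\qquad
\Psi(c)=\max_y\{\varphi(y)-h(y)-\ell\|y-c\|^2\}.
\]
The function $\Psi$ is concave and $2\ell$-smooth, whatever the value of $\mu$. The function $P(\cdot,c)$ is PL with infimum $\Psi(c)$. Algorithm \ref{alg1} minimizes $P(\cdot,c)$, and $2\ell(y_t-c)$ then estimates $\nabla\Psi(c)$.

\begin{algorithm}[htb]
\caption{Descent ascent with center $c$ and batch size $b$, started at $(x_0,y_0)$}\label{alg1}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE Let $(G_t^x,G_t^y)$ be the average of $b$ oracle calls at $(x_t,y_t)$;
\STATE $x_{t+1}=x_t-G_t^x/(4\ell)$ and $y_{t+1}=\prox_{h/(2\ell)}\big(c+G_t^y/(2\ell)\big)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Acceleration requires a very small bias, but a large batch at every step is too expensive. We therefore use large batches rarely. Let $A_j$ and $A_j'$ be values of $2\ell(y_T-c)$ from runs of Algorithm \ref{alg1} with $b=2^j$. Let $\chi_j$ be Bernoulli with mean $2^{-j}$. With all these variables independent, set
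\begin{align}\label{mlmc}
\mathcal G(c)=A_0+\sum_{j=1}^J2^j\chi_j\,(A_j-A'_{j-1}).
\end{align}
The two runs in the $j$th term are executed only if $\chi_j=1$.

Algorithm \ref{alg2} uses $\mathcal G$ to make $\nabla\Psi$ small and then recovers a pair $(x,y)$. To set its parameters, first replace $D$ by $\max\{D,r\epsilon/\ell\}$. Let $\lambda_s=2^sr\epsilon/(8D)$, let $S$ be the least integer with $\lambda_S\ge2\ell$, and put
\begin{gather*}
\bar D=4SD,\qquad \rho=\frac{r\epsilon}{40S},\qquad \omega=\frac{\rho^2}{2\ell\bar D},\qquad \sigma=\frac{\epsilon}{40}\min\Big\{1,\frac r{\sqrt\kappa}\Big\},\\
J=\min\{j\in\mathbb Z_{\ge0}:2^j\omega^2\ge64\kappa\nu^2\},\qquad
T=\Big\lceil4\kappa\log\frac{32\kappa(\mathcal R_0+\ell\bar D)^2}{\min\{\omega,\sigma\}^2}\Big\rceil,\\
\Sigma=(2+6J)2^J\omega^2,\qquad
\theta_s=\min\Big\{\sqrt{\frac{\lambda_s}{12\ell}},\frac{\rho^2}{\Sigma}\Big\},\qquad
K_s=\Big\lceil\frac1{\theta_s}\log\frac{8\ell^2\bar D^2}{\rho^2}\Big\rceil.
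\end{gather*}
Let $\mathcal B_s$ be the ball of radius $2(s+1)D$ around $y_0$.

\begin{algorithm}[htb]
\caption{Accelerated method on the smoothed dual}\label{alg2}
\begin{algorithmic}[1]
\STATE $c_0=y_0$;
\FOR{$s=0,\dots,S-1$}
\STATE $u=v=c_s$;
\FOR{$K_s$ iterations}
\STATE $p=(u+\theta_sv)/(1+\theta_s)$ and $Z=-\mathcal G(p)+\sum_{i=0}^s\lambda_i(p-c_i)$;
\STATE $v\leftarrow\Pi_{\mathcal B_s}\big((1-\theta_s)v+\theta_sp-\theta_sZ/\lambda_s\big)$, then $u\leftarrow(1-\theta_s)u+\theta_sv$;
\ENDFOR
\STATE $c_{s+1}=v$;
\ENDFOR
\STATE Draw $t$ uniformly from $\{T,\dots,T+\lceil\kappa\rceil-1\}$;
\STATE Run Algorithm \ref{alg1} with $c=c_S$ and $b=\max\{1,\lceil\nu^2/\sigma^2\rceil\}$, and return $(x_t,y_{t+1})$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
The results of this section are proved in the appendix. The symbol $\tO$ hides absolute constants and a fixed power of $\log(2+\kappa+r+(\ell D+\mathcal R_0+\nu)/\epsilon)$.

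\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\epsilon>0$ and $r\ge1$. The output of Algorithm \ref{alg2} satisfies $\E\mathcal R_x^2\le\epsilon^2$ and $\E\mathcal R_y^2\le r^2\epsilon^2$. The expected number of oracle calls and proximal steps is
\[
\tO\left(\kappa+\kappa\sqrt{\frac{\ell D}{r\epsilon}}+\Big(\kappa+\frac{\kappa^2}{r^2}\Big)\frac{\nu^2}{\epsilon^2}\right).
\]
\end{theorem}

By Markov's inequality, a run with $\epsilon/3$ in place of $\epsilon$ returns an $(\epsilon,r)$-stationary pair with probability at least $3/4$.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose gradients are exact. Then the index $t$ in Algorithm \ref{alg2} can be selected deterministically so that the output is $(\epsilon,r)$-stationary. The method uses $\tO(\kappa+\kappa\sqrt{\ell D/(r\epsilon)})$ gradients.
\end{theorem}

Smooth concave maximization is a special case of \eqref{main}. There, deterministic methods need $\Omega(\sqrt{\ell D/\epsilon})$ gradients to reach gradient norm $\epsilon$ \cite{CDHS2}. So the exponent of $\epsilon$ in Theorem \ref{th2} is optimal. For Theorem \ref{th1} we can also match the dependence on $\kappa$ and $r$.

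\begin{theorem}\label{th3}
There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\ell,\mu,\nu,\epsilon>0$ with $\kappa\ge\kappa_0$, let $r\ge1$, and put $q=\max\{1,\kappa/r^2\}$. Consider any randomized algorithm that makes at most
\[
c\,\kappa q\,e^{-C\sqrt{\log q}}\ \frac{\nu^2}{\epsilon^2}
\]
oracle calls. There are an instance and an oracle satisfying Assumptions \ref{a1}--\ref{a3} on which its output is $(\epsilon,r)$-stationary with probability at most $1/4$. The instance has $y_0=y^*$ and $\mathcal R_0\le Ce^{C\sqrt{\log q}}\epsilon$.
\end{theorem}

\begin{remark}
The same bound, divided by four, holds for the expected number of calls of an algorithm that succeeds with probability $3/4$: stop it at four times its expected budget. Since $\kappa q=\max\{\kappa,\kappa^2/r^2\}$, Theorems \ref{th1} and \ref{th3} nearly match for every $r\ge1$. For $r\ge\sqrt\kappa$ they match up to logarithms. In that range the lower bound is the known one for PL minimization \cite{MKT,OW}, and it also applies to the class of \cite{BAJ}. The analysis in \cite{BAJ} yields $r\ge36L_{xy}^2/\mu$, which lies in that range when the smoothness constants are of order one.
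\end{remark}

\begin{remark}
The hard instance for $r=1$ has two chains of coordinates. The first has length about $\kappa$ and gradients of size about $\epsilon/\sqrt\kappa$, so noise makes it slow to traverse. The second has length about $\kappa^2$ and rules out stationary pairs in the meantime. A chain that long conflicts with the PL condition, and two devices resolve the conflict. Dual coordinates open shortcuts along the chain, but their own gradients are small enough to be hidden by noise. Also, the chain shrinks in amplitude as it is traversed, and this shrinking creates a dual residual.
\end{remark}

\section{Concluding Remarks}
At high accuracy, the stochastic complexity of PL-concave SP problems is $\kappa^{2+o(1)}\nu^2\epsilon^{-2}$, up to logarithms. The results here are theoretical, and three questions remain open. (i) The factor $\kappa$ in Theorem \ref{th2} is not shown to be necessary. (ii) Our hard instance for $r\ll\sqrt\kappa$ is nonlinear in $y$, so linear couplings may allow a smaller power of $\kappa$ there. (iii) The method of \cite{BAJ} has a single loop, whereas ours has nested loops.

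\appendix
\section*{APPENDIX}
The notation introduced in each of the two parts is local to that part.

\section{Upper bounds}
Let $\hat y(x,c)$ be the maximizer that defines $P(x,c)$.

\begin{lemma}\label{env}
\begin{enumerate}
\item[(a)] $\|\hat y(x,c)-\hat y(x',c')\|\le\|x-x'\|+2\|c-c'\|$.
\item[(b)] $\nabla_xP=\nabla_x\ml(x,\hat y)$ and $\nabla_cP=2\ell(\hat y-c)$, and $P(\cdot,c)$ is $2\ell$-smooth.
\item[(c)] $\Psi$ is concave, $2\ell$-smooth and maximized at $y^*$.
\item[(d)] $0\le P-\Psi\le\|\nabla_xP\|^2/(2\mu)$ and $\|\nabla_cP-\nabla\Psi\|^2\le4\ell(P-\Psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The optimality condition for $\hat y$ is
\begin{align}\label{fix}
\hat y=\prox_{h/(2\ell)}\big(c+\nabla_y\ml(x,\hat y)/(2\ell)\big).
\end{align}
Nonexpansiveness gives $\|\hat y-\hat y'\|\le\|c-c'\|+\frac12(\|x-x'\|+\|\hat y-\hat y'\|)$, which is (a). Danskin's theorem and (a) give (b). The function $-\Psi$ is a Moreau envelope of the closed convex function $\sup_x(-\Phi(x,\cdot))$, which gives (c).

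Clearly $P\ge\Psi$. The PL inequality at $\hat y$ gives
\[
P-\frac{\|\nabla_xP\|^2}{2\mu}\le\varphi(\hat y)-h(\hat y)-\ell\|\hat y-c\|^2\le\Psi.
\]
Finally, $P(x,\cdot)$ is concave, so $e=P(x,\cdot)-\Psi$ satisfies $0\le e(c+v)\le e(c)+\ip{\nabla e(c)}v+\ell\|v\|^2$. Minimizing over $v$ completes (d).
\end{proof}

For a run of Algorithm \ref{alg1} define
\[
g_t=\nabla_xP(x_t,c),\qquad e_t=\|y_t-\hat y(x_t,c)\|,\qquad V_t=P(x_t,c)-\Psi(c)+\tfrac\ell2e_t^2.
\]

\begin{lemma}\label{inner}
Let $\|c-y_0\|\le\bar D/2$ and $\nu_b^2=\nu^2/b$. Then
\begin{align}
\E\|y_{t+1}-\hat y(x_t,c)\|^2&\le\frac{\ell^2\E e_t^2+\nu_b^2}{4\ell^2},\label{track}\\
\E V_{t+1}&\le\E V_t-\frac{\E[\|g_t\|^2+\ell^2e_t^2]}{8\ell}+\frac{\nu_b^2}{2\ell},\label{step}\\
\E V_t&\le\frac{\min\{\omega,\sigma\}^2}{32\ell}+\frac{2\kappa\nu_b^2}\ell\qquad(t\ge T).\label{vt}
\end{align}
\end{lemma}
\begin{proof}
Comparing the update of $y$ with \eqref{fix} gives \eqref{track}. Smoothness of $P(\cdot,c)$ and Lemma \ref{env}(a) give
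\begin{align*}
P(x_{t+1},c)&\le P(x_t,c)-\frac{\|g_t\|^2}{8\ell}-\frac{\|G_t^x\|^2}{16\ell}+\frac{\|G_t^x-g_t\|^2}{8\ell},\\
\tfrac\ell2e_{t+1}^2&\le\ell\|y_{t+1}-\hat y(x_t,c)\|^2+\frac{\|G_t^x\|^2}{16\ell}.
\end{align*}
Add these, and use \eqref{track} and $\E\|G_t^x-g_t\|^2\le\ell^2\E e_t^2+\nu_b^2$. This proves \eqref{step}.

By Lemma \ref{env}(d), $\|g_t\|^2+\ell^2e_t^2\ge2\mu V_t$. Hence $\E V_t\le e^{-t/(4\kappa)}V_0+2\kappa\nu_b^2/\ell$. Let $v$ be the shortest vector in $\nabla_y\ml(x_0,y_0)-\partial h(y_0)$. Then $y_0=\hat y(x_0,y_0-v/(2\ell))$. By Lemma \ref{env}(a), both $\ell e_0$ and $\|g_0\|$ are therefore at most $\mathcal R_0+\ell\bar D$. So $V_0\le(\mathcal R_0+\ell\bar D)^2/\mu$, and the choice of $T$ gives \eqref{vt}.
\end{proof}

\begin{lemma}\label{est}
If $\|c-y_0\|\le\bar D/2$, then $\|\E\mathcal G(c)-\nabla\Psi(c)\|\le\omega$ and $\E\|\mathcal G(c)-\nabla\Psi(c)\|^2\le\Sigma$. Computing $\mathcal G(c)$ takes at most $(1+2J)T$ oracle calls in expectation.
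\end{lemma}
\begin{proof}
Lemma \ref{env} gives $\|2\ell(y_T-c)-\nabla\Psi(c)\|^2\le8\ell^2e_T^2+8\ell(P(x_T,c)-\Psi(c))\le16\ell V_T$. By \eqref{vt}, for $j\le J$,
\[
\E\|A_j-\nabla\Psi(c)\|^2\le\omega^2/2+32\kappa\nu^22^{-j}\le2^{J-j}\omega^2.
\]
The means in \eqref{mlmc} telescope to $\E A_J$, which proves the bias bound. The terms of \eqref{mlmc} are independent. The first has variance at most $2^J\omega^2$. The $j$th has variance at most $2^j\E\|A_j-A'_{j-1}\|^2\le6\cdot2^J\omega^2$ and expected cost $\frac32T$. Summing proves the other two claims.
\end{proof}

For a random vector $X$, write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\begin{lemma}\label{outer}
$\|\nabla\Psi(c_S)\|_{L^2}\le r\epsilon/2$.
\end{lemma}
\begin{proof}
Let $f_s=-\Psi+\sum_{i=0}^s\frac{\lambda_i}2\|\cdot-c_i\|^2$, with minimizer $c_s^*$, and put $c_{-1}^*=y^*$. For $s<S$, the function $f_s$ is $\lambda_s$-strongly convex and $6\ell$-smooth. The point $c_s^*$ is a proximal point of $-\Psi$ at an average of $c_0,\dots,c_s$, and these lie within $2sD$ of $y_0$. Hence $\|c_s^*-y^*\|\le(2s+1)D$ and $c_s^*\in\mathcal B_s$. All iterates of stage $s$ lie in $\mathcal B_s$, whose diameter is at most $\bar D$.

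Consider one iteration $(u,v)\mapsto(u_+,v_+)$ and drop the index $s$. Put $w=(1-\theta)v+\theta p$ and $\zeta=Z-\nabla f(p)$. Then $u_+-p=\theta(v_+-w)$. Smoothness with convexity, strong convexity, and the projection give, in turn,
\begin{align*}
f(u_+)&\le(1-\theta)f(u)+\theta\big[f(p)+\ip{\nabla f(p)}{v_+-p}\big]+3\ell\theta^2\|v_+-w\|^2,\\
f(p)+\ip{\nabla f(p)}{c^*-p}&\le f(c^*)-\tfrac\lambda2\|p-c^*\|^2,\\
\theta\ip Z{v_+-c^*}&\le\tfrac\lambda2\big(\|w-c^*\|^2-\|v_+-c^*\|^2-\|v_+-w\|^2\big).
\end{align*}
Also $\|w-c^*\|^2\le(1-\theta)\|v-c^*\|^2+\theta\|p-c^*\|^2$ and $3\ell\theta^2\le\lambda/4$. So $U=f(u)-f(c^*)+\frac\lambda2\|v-c^*\|^2$ satisfies
\[
U_+\le(1-\theta)U-\tfrac\lambda4\|v_+-w\|^2-\theta\ip\zeta{v_+-c^*}
\le(1-\theta)U+\frac{\theta^2\|\zeta\|^2}\lambda-\theta\ip\zeta{w-c^*}.
\]
Initially $U\le4\ell\bar D^2$. By Lemma \ref{est}, at the end of the stage
\[
\E U\le4\ell\bar D^2e^{-\theta K}+\theta\Sigma/\lambda+\omega\bar D\le3\rho^2/\lambda.
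\]
Put $\delta_s=\|c_s-c_{s-1}^*\|$. We have shown $\lambda_s\|\delta_s\|_{L^2}\le2\sqrt6\rho\le5\rho$ for $1\le s\le S$, and $\delta_0\le D$.

The point $c_s^*$ is also a proximal point of $f_{s-1}$ at $c_s$. Firm nonexpansiveness gives $\|c_s^*-c_s\|\le\delta_s$ and $\|c_s^*-c_{s-1}^*\|\le\delta_s$. Thus $\|c_{S-1}^*-c_i\|\le\sum_{j=i}^{S-1}\delta_j$. Since $\nabla\Psi(c_{S-1}^*)=\sum_{i<S}\lambda_i(c_{S-1}^*-c_i)$ and $2\ell\le\lambda_S$, we obtain $\|\nabla\Psi(c_S)\|\le2\sum_{j=0}^S\lambda_j\delta_j$. The $L^2$ norm of the right side is at most $2\lambda_0D+10S\rho=r\epsilon/2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th1}.}
In the final run $\nu_b\le\sigma$, so \eqref{vt} gives $\E V_t\le3\kappa\sigma^2/\ell$ for $t\ge T$. Average \eqref{step} over the $\lceil\kappa\rceil$ possible output indices. For the random index $t$ this gives $\E[\|g_t\|^2+\ell^2e_t^2]\le28\sigma^2$. Write $\hat y=\hat y(x_t,c_S)$. With \eqref{track} and Lemma \ref{env}(d), we get
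\[
\|g_t\|_{L^2}\le6\sigma,\quad\ell\|e_t\|_{L^2}\le6\sigma,\quad\ell\|y_{t+1}-\hat y\|_{L^2}\le3\sigma,\quad\|2\ell(\hat y-c_S)-\nabla\Psi(c_S)\|_{L^2}\le4\sqrt\kappa\,\sigma.
\]
Hence $\|\mathcal R_x(x_t,y_{t+1})\|_{L^2}\le9\sigma\le\epsilon$. The proximal step gives $G_t^y+2\ell(c_S-y_{t+1})\in\partial h(y_{t+1})$, so
\begin{align}\label{cert}
\mathcal R_y(x_t,y_{t+1})\le\|\nabla_y\ml(x_t,y_{t+1})-G_t^y\|+2\ell\|y_{t+1}-c_S\|.
\end{align}
In $L^2$, the first term is at most $10\sigma$. By Lemma \ref{outer}, the second is at most $6\sigma+4\sqrt\kappa\sigma+r\epsilon/2$. Their sum is at most $20\sqrt\kappa\sigma+r\epsilon/2\le r\epsilon$.

For the cost, note that $\omega\le\rho$ and $2^J\omega^2\le128\kappa\nu^2+\omega^2$. Therefore
\[
\sum_{s<S}K_s=\tO\Big(1+\sqrt{\ell D/(r\epsilon)}+\kappa\nu^2/(r\epsilon)^2\Big).
\]
Each of these iterations takes $\tO(\kappa)$ calls in expectation. The final run takes $\tO(\kappa(1+\nu^2/\sigma^2))$ calls. Adding the two counts proves the theorem. \qed

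\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
If $\nu=0$, then $J=0$ and only $t$ is random. At least one candidate index satisfies $\|g_t\|^2+\ell^2e_t^2\le28\sigma^2$. For it, the preceding proof shows that $\mathcal R_x\le\epsilon$ and that the right side of \eqref{cert} is at most $r\epsilon$. One extra gradient per candidate suffices to test both conditions. \qed

\section{Lower bound}
Fix an integer $k\ge2$. Put $b=2^k$ and $B=b^k$, and fix an integer $H\ge B$. We write $X\preceq X'$ if $X\le2^{Ck}X'$ for an absolute constant $C$. The objectives below have locally Lipschitz gradients, and bounds on second derivatives hold almost everywhere.

Let $\theta(s)$ equal $0$ for $s\le0$, $\sin^2(\pi s/2)$ on $[0,1]$, and $1$ for $s\ge1$. Let $p(s)=\theta((s+4)/8)$. We use the elementary bounds
\begin{gather*}
0\le\theta'\le2,\qquad\theta(s)\le\min\{2s_+,3s_+^2\},\qquad0\le p'\le\tfrac15,\qquad|sp'(s)|\le1,\\
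p'\ge\tfrac1{14}\ \text{ on }[-3,3],\qquad1-p\le13(p')^2\ \text{ on }[0,\infty).
\end{gather*}

\subsection{The short chain}
For $w\in\R^H$, with $w_0=1$, define
\[
g(w)=\sum_{i=1}^H\big[1-\theta(w_{i-1})p(w_i)+(w_i)_-^2\big].
\]

\begin{lemma}\label{short}
The function $g$ is $\mathcal O(1)$-smooth, $\min g=0$, and $g\le200H\|\nabla g\|^2$. If some $w_i<1$, then $\|\nabla g\|\ge1/14$. If $w_i=0$ for all $i>I$, where $I<H$, then $g\ge H-I-1$, $|\partial_{I+1}g|\le1$, and $\partial_ig=0$ for $i>I+1$.
\end{lemma}
\begin{proof}
The Hessian is tridiagonal with bounded entries, and $g(4,\dots,4)=0$. Every summand is nonincreasing in every variable, so $-\partial_ig\ge\theta(w_{i-1})p'(w_i)+2(w_i)_-$. If all $w_i\ge1$, this gives $g\le13\|\nabla g\|^2$. Otherwise the first index with $w_i<1$ has $|\partial_ig|\ge1/14$, and $g\le H+\|\nabla g\|^2/4\le200H\|\nabla g\|^2$. The last claim follows from $\theta(0)=\theta'(0)=0$.
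\end{proof}

\subsection{The long chain with shortcuts}
The nodes are $1,\dots,n$, where $n=3HB$. Let $\lev(m)$ be the largest $j\le k$ with $b^j\mid m$. The $3H$ nodes of level $k$ are the \emph{top} nodes. Every other node $m$ has a shortcut to $m^+$, the next multiple of $b^{\lev(m)+1}$. This is a base-$b$ version of the index pattern of a Fenwick tree \cite{Fen}.

A shortcut raises the level and never jumps over a top node. For each integer $J$, at most $kb$ nodes satisfy $m\le J<m^+$. Indeed, such nodes of level $j$ are multiples of $b^j$ in a single interval of length $b^{j+1}$. In particular, at most $kb$ shortcuts enter any node.

Put $\alpha_m=10^{-6\lev(m)}$, $\delta=10^{-6k-6}$ and $\gamma(s)=1-(1-s)_+^2$. Let $\xi,a\in\R^n$, and let $\zeta\ge0$ be indexed by the non-top nodes. Set $\xi_0=2$, and set $\zeta_m=0$ if $m$ is zero or a top node. Define
\begin{align*}
Q_0(\xi,a,\zeta)={}&\sum_{m=1}^n\Big[10^{-3}\alpha_m\xi_m^2+\delta\,\theta(\xi_m)(1-p(a_m))\Big]
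-\sum_{m=0}^{n-1}(1-\gamma(\zeta_m))\,\theta(\xi_m-1)\,p(\xi_{m+1})\\
&+\sum_{m\text{ non-top}}\alpha_{m^+}\gamma(\zeta_m)\,\theta(\xi_m-1)\,(1-p(\xi_{m^+})).
\end{align*}
With $R=10\sqrt{H/\delta}$ and $\beta=\theta(\|\xi\|/R-1)$, put
\[
Q=(1-\beta)Q_0+\beta\|\xi\|^2.
\]
Each $\gamma(\zeta_m)$ has a nonnegative coefficient, so $Q$ is concave in $\zeta$. Call a node $m$ \emph{open} if $\xi_m>1$ and $\zeta_m<1$.

\begin{lemma}\label{long}
If $\|\nabla_\xi Q\|<\delta$, then $\beta\le7/8$ and at least $3H$ nodes are open.
\end{lemma}
\begin{proof}
First let $\|\xi\|\le R$, so that $\beta=0$ and $\nabla Q=\nabla Q_0$. Suppose $\xi_m\ge2$ for some $0\le m<n$. Let $j=m+1$ if $\gamma(\zeta_m)\le1/2$, and $j=m^+$ otherwise. In $\partial_{\xi_j}Q_0$, the edge from $m$ contributes at most $-\alpha_jp'(\xi_j)/2$. The term with coefficient $\delta$ and the shortcut leaving $j$ each contribute at most $2\cdot10^{-6}\alpha_j$. All other edges contribute nonpositive amounts. Thus
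\[
\partial_{\xi_j}Q_0\le\alpha_j\big[2\cdot10^{-3}\xi_j+4\cdot10^{-6}-p'(\xi_j)/2\big].
\]
The right side is at most $-10^{-3}\alpha_j\le-\delta$, both for $\xi_j\le-3$ and for $\xi_j\in[-3,2]$. Hence $\xi_j\ge2$. Starting from $m=0$, we obtain a path on which $\xi\ge2$. It visits every top node, so all top nodes are open.

Now let $\|\xi\|>R$, and let $N$ be the number of open nodes. Consider $\ip{\nabla_\xi Q_0}\xi$. The terms with coefficient $\delta$ contribute nonnegative amounts. The shortcut leaving $m$ contributes at least $-\alpha_{m^+}\theta(\xi_m-1)\ge-10^{-6}\alpha_m\xi_m^2$. The edge from $m\ge1$ to $m+1$ contributes at least $-5$ if $m$ is open, and zero otherwise. Therefore
\[
\ip{\nabla_\xi Q_0}\xi\ge\delta\|\xi\|^2-5N-1.
\]
Since $Q_0\le\|\xi\|^2$ and $\beta$ increases radially,
\[
\ip{\nabla_\xi Q}\xi\ge(1-\beta)(\delta\|\xi\|^2-5N-1)+2\beta\|\xi\|^2.
\]
If $N<3H$, the right side is at least $\delta\|\xi\|^2/2$. The same holds if $\beta>7/8$, because $N\le\|\xi\|^2$. Either case gives $\|\nabla_\xi Q\|\ge\delta R/2\ge\delta$, a contradiction.
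\end{proof}

We next give the chain a variable amplitude $t\in(0,1]$. Let $P=Q-\|\xi\|^2+K$, where the constant $K$ is chosen below. The function $P-K$ vanishes for $\|\xi\|\ge2R$. Each summand of $Q_0$ has at most three variables and bounded second derivatives, and each variable occurs in $\mathcal O(kb)$ summands. Also $|Q_0|\le2\|\xi\|^2+1$ and $\|\nabla Q_0\|\preceq1+\|\xi\|$. It follows that
\begin{align}\label{tame}
|P-K|\preceq H,\qquad\|\nabla P\|\preceq\sqrt H,\qquad\|\nabla^2P\|\preceq1.
\end{align}
Define
\[
E(u,a,z,t)=t\,P(\xi,a,\zeta),\qquad\text{where }\xi=u/\sqrt t,\quad\zeta=z/(\delta^2t).
\]
Then $\partial_tE=P-\frac12\ip{\nabla_\xi P}\xi-\ip{\nabla_\zeta P}\zeta$. Derivatives of $P$ involving $\zeta_m$ vanish unless $m$ is open. So when differentiating in $t$, we may assume $\|\xi\|\le2R$ and replace the factor $\zeta$ by its restriction to the open nodes, which has norm at most $2R$. By \eqref{tame}, we can thus fix $K\preceq H$ so that
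\begin{align}\label{Ebounds}
0\le E\preceq tH,\quad0\le t\partial_tE\preceq tH,\quad|(t\partial_t)^2E|\preceq tH,\quad
\|\nabla_{u,a,z}E\|+\|t\partial_t\nabla_{u,a,z}E\|\preceq\sqrt H.
\end{align}

\subsection{The hard function}
The minimization variable is $x=(u,a,w,\varsigma)\in\R^n\times\R^n\times\R^H\times\R$. The maximization variable is $y=\sqrt B\,z$. Here $z$ is indexed by the non-top nodes and ranges over
\[
\mathcal Z=\{z:\ 0\le z_m\le1,\ \|z\|^2\le H\}.
\]
We put $z_m=0$ at top nodes, and we view the functions below as functions of $z$ or of $y$ as convenient. Set
\[
v=\varsigma/\sqrt H,\qquad A=\|a\|^2/H+v_+^2,\qquad t=t_0B^{-\theta(A-1)},\qquad t_*=t_0/B.
\]
Thus $t=t_0$ for $A\le1$ and $t=t_*$ for $A\ge2$. From now on $E$ is evaluated at this $t$. Its total derivative in $a$ is
\begin{align}\label{force}
\nabla_aE=-f-\varpi a,\qquad f_m=(1-\beta)\,\delta t\,\theta(\xi_m)p'(a_m).
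\end{align}
Here $0\le\varpi\preceq t$, and $\varpi=0$ unless $\|a\|^2\le2H$. Also $\|f\|_1\preceq tH$ and $\|f\|\preceq t\sqrt H$. These bounds are uniform in $t_0\le1$. We may therefore fix $t_0=2^{-Ck}$, with $C$ a large absolute constant, so that
\begin{align}\label{small}
E\le H/100,\qquad\varpi\le1,\qquad\|\nabla_aE\|\le\sqrt H/100.
\end{align}
Note that $Ht\ge Ht_*\ge t_0$.

Let $\psi(s)=\int_0^s(1-\theta(|\tau|-2))\,d\tau$, which is bounded and equals $s$ on $[-2,2]$. With $\mu_0=\delta^2t_*$, put
\[
M(a,z)=\sum_{m=1}^n\big[z_m\psi(a_m)+\dist^2(a_m,[0,1])+\mu_0a_m^2\big].
\]
We have $|\psi''|\le2$, and $\psi''=0$ on $[0,1]$. So $M(\cdot,z)$ is $2\mu_0$-strongly convex. Its minimizer and minimum are
\[
a^*=-\frac z{2(1+\mu_0)},\qquad\phi=-\frac{\|z\|^2}{4(1+\mu_0)}.
\]
Finally, writing $g$ for $g(w/\sqrt{t_*})$, define
\begin{gather*}
W=1-\theta(v-2),\qquad\Gamma=t_*H\big[1-(1-\theta(2g/H))\,p(v)\big],\\
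F=\|u\|^2+WE+M+t_*g+\Gamma+\varsigma_-^2.
\end{gather*}

\begin{lemma}\label{smooth}
The function $F$ is concave in $y$, and $\|\nabla^2_{x,y}F\|\preceq1$.
\end{lemma}
\begin{proof}
Concavity follows from that of $Q$ and the linearity of $M$ in $z$. For fixed $t$, the Hessian of $E$ in $(u,a,y)$ is $\preceq1$ by \eqref{tame}, because $tB\ge t_0$. Both $\log t$ and $W$ have gradient $\preceq H^{-1/2}$ and Hessian $\preceq H^{-1}$. The chain rule and \eqref{Ebounds} then give $\|\nabla^2(WE)\|\preceq1$.

Smoothness and nonnegativity of $g$ give $\|\nabla g\|^2=\mathcal O(g)$. So, as a function of $w$, $\theta(2g/H)$ has gradient $\mathcal O((t_*H)^{-1/2})$ and Hessian $\mathcal O((t_*H)^{-1})$. Hence $\Gamma$ is $\mathcal O(1)$-smooth. So are the remaining terms.
\end{proof}

\begin{lemma}\label{slope}
If $A\le2$, then $\|\nabla_xF\|^2\ge\delta^4t_0t$.
\end{lemma}
\begin{proof}
Here $W=1$ and $\nabla_uF=\sqrt t\,\nabla_\xi Q$, so we may assume $\|\nabla_\xi Q\|<\delta$. At most $2H$ nodes have $|a_m|>1$. By Lemma \ref{long}, at least $H$ open nodes have $|a_m|\le1$. At each of them $z_m\le\delta^2t$ and $f_m\ge\delta t/112$. Since $0\le\varpi\le1$,
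\[
\partial_{a_m}F=z_m+2\mu_0a_m-f_m-\big(2(a_m)_-+\varpi a_m\big)\le3\delta^2t-\delta t/112\le-\delta^2t.
\]
Thus $\|\nabla_aF\|^2\ge H\delta^4t^2\ge\delta^4t_0t$.
\end{proof}

\begin{lemma}\label{pl}
For every $z\in\mathcal Z$, we have $\min_xF=\phi$ and $F-\phi\preceq H\|\nabla_xF\|^2$.
\end{lemma}
\begin{proof}
All terms of $F$ other than $M$ are nonnegative. They vanish when $u=0$, $v=4$ and every $w_i=4\sqrt{t_*}$. Hence $\min_xF=\phi$.

Write $G=\|\nabla_xF\|$. Since $\nabla_uF=2u+W\sqrt t\,\nabla_\xi P$, we have $\|u\|^2\preceq G^2+WtH$. The gradient $\nabla_wF$ is $\sqrt{t_*}\,\nabla g$ times a factor of at least one. So Lemma \ref{short} gives
\begin{align}\label{gw}
t_*g\le200HG^2.
\end{align}
The product $WE$ is nonincreasing in $\varsigma$, because $W$ and $t$ are, and $E,\partial_tE\ge0$. Therefore
\begin{align}\label{gs}
G\ge-\partial_\varsigma F\ge t_*\sqrt H\,(1-\theta(2g/H))\,p'(v)+2\varsigma_-.
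\end{align}
Strong convexity of $M$ and \eqref{force} give
\[
M-\phi\le\ip{\nabla_aF+W(f+\varpi a)}{a-a^*}-\mu_0\|a-a^*\|^2\preceq G^2/\mu_0+WtH.
\]
The last step uses that $f_m=0$ unless $|a_m|\le4$, and that $\varpi=0$ unless $\|a\|^2\le2H$. As $1/\mu_0\preceq H$, we have shown
\[
F-\phi\preceq HG^2+WtH+\Gamma.
\]
It remains to bound the last two terms by $HG^2$.

Suppose $g\ge H/4$ or $v\le3$. If $g\ge H/4$, then \eqref{gw} gives $G^2\ge t_*/800$. Otherwise \eqref{gs} gives $G\ge t_*\sqrt H/28$. In both cases $t_*\preceq G^2$, so $\Gamma\le t_*H\preceq HG^2$. Moreover, either $t=t_*$ or Lemma \ref{slope} applies, so $t\preceq G^2$.

Suppose instead that $g<H/4$ and $v>3$. Then $W=0$, and
\[
\Gamma\le t_*H\big[\theta(2g/H)+1-p(v)\big]\le4t_*g+13t_*Hp'(v)^2.
\]
By \eqref{gs}, $G^2\ge t_0t_*p'(v)^2/4$. With \eqref{gw}, this gives $\Gamma\preceq HG^2$.
\end{proof}

Give $u_m$ and $a_m$ the \emph{rank} $m$, and give $y_m$ the rank $m^+-1\ge m$. A coordinate is \emph{early} if its rank is at most $HB/8$, or if it is some $w_i$ with $i\le H/4$. All other coordinates, including $\varsigma$, are \emph{late}. Put $\eta=\delta^2t_0$.

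\begin{lemma}\label{nonstat}
If all late coordinates vanish and $\max_{z'\in\mathcal Z}\ip{\nabla_zF}{z'-z}\le H/100$, then $\|\nabla_xF\|\ge\eta$.
\end{lemma}
\begin{proof}
If $\|a\|^2\le H$, then $t=t_0$ and Lemma \ref{slope} applies. So let $\|a\|^2>H$. Put $\mathcal S=\{m:0\le a_m\le2\}$ and $\lambda=\sqrt H/(2\|a\|)\le1/2$. Let $z'_m=\lambda a_m$ at the non-top nodes of $\mathcal S$, and $z'_m=0$ elsewhere. Then $z'\in\mathcal Z$.

We have $\nabla_zF=\psi(a)+\nabla_zE$, with $\psi$ applied entrywise. Concavity and \eqref{small} give $\ip{\nabla_zE}{z'-z}\ge-H/100$. The hypothesis therefore implies
\[
\ip{\psi(a)}z\ge\ip{\psi(a)}{z'}-H/50.
\]
Next, for every $m$,
\[
a_m\partial_{a_m}M\ge z_m\psi(a_m)+\tfrac12a_m^2\,\mathbf 1\{m\notin\mathcal S\}.
\]
On $\mathcal S$ this holds because $\psi$ is linear there. For $a_m<0$ it follows from $a_m\psi'(a_m)\ge\psi(a_m)$. For $a_m>2$ it follows from $z_m\psi(a_m)\le a_m$ and $2a_m(a_m-1)-a_m\ge a_m^2/2$.

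At most $H/8$ top nodes have $a_m\ne0$. Those in $\mathcal S$ contribute at most $H/2$ to $\|a\|^2$. Summing over $m$ gives
\[
\ip{\nabla_aM}a\ge\lambda(\|a\|^2-H/2)-H/50\ge\big(\tfrac14-\tfrac1{50}\big)\sqrt H\,\|a\|.
\]
By \eqref{small}, $\|\nabla_aF\|\ge\sqrt H/5\ge\eta$.
\end{proof}

\begin{lemma}\label{chain}
Suppose all late coordinates vanish. Let $J$ be the largest rank of a nonzero coordinate, and let $I$ be the largest index with $w_I\ne0$; each is zero if there is none. Then $\partial_\varsigma F=0$. Among the coordinates of rank above $J$ and the $w_i$ with $i>I$, the gradient $\nabla_{x,y}F$ vanishes outside the three groups
\[
\{u_{J+1}\},\qquad\{y_m:\ m\le J<m^+-1\},\qquad\{w_{I+1}\}.
\]
Its squared norms on these groups are at most fixed numbers $c_u\preceq1$, $c_y\preceq1/B$ and $c_w\le1/B$. The second group has ranks at most $J+B$.
\end{lemma}
\begin{proof}
By Lemma \ref{short}, $g\ge H/2$, so $\nabla\Gamma=0$. This gives the claims about $w$ and $\varsigma$.

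For $m>J$ we have $u_m=a_m=z_m=0$, and hence $\partial_{a_m}F=\partial_{z_m}F=0$. For $m>J+1$ we also have $u_{m-1}=0$. Each node $j$ with $j^+=m$ then has $z_j=0$, because its rank is $m-1>J$. Hence $\partial_{u_m}F=0$.

Finally, $|\partial_{u_{J+1}}F|\le1+kb$ and $|\partial_{z_m}F|\le3+2\delta^{-2}$. The second group has at most $kb$ members, and $m^+\le m+B$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}
Steps 1--4 assume $H\ge r^2B$. They prove a lower bound for tolerance $\eta/4$ and an arbitrary variance $\bar\nu^2>0$. Step 5 rescales.

\medskip\noindent{\bf Step 1: hiding the coordinates.}
Take a large dimension $d$, and let $h$ be the indicator of
\[
Y=\{y\in[0,\sqrt B]^d:\ \|y\|^2\le BH\}.
\]
Assign the variables of $F$ to uniformly random distinct positions of $x\in\R^d$ and of $y\in\R^d$. Denote the resulting subvectors by $\bar x$ and $\bar y$. Let $n'$ be the number of variables of $F$, and let $\rho$ be sufficiently large in terms of $k$ and $H$. Put $\Delta=F-\phi$, and let $\bar\Delta$ be its maximum over $\|\bar x\|\le2\rho$ and $z\in\mathcal Z$. Define
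\[
\ml(x,y)=\phi(\bar y)+(1-\chi)\Delta(\bar x,\bar y)+\chi\bar\Delta+(\|x\|-\rho)_+^2,\qquad\chi=\theta(\|x\|/\rho-1).
\]
The part that depends on $y$ is $(1-\chi)F+\chi\phi$, which is concave. For large $\rho$ we have $\bar\Delta\preceq\rho^2$, and $\|\nabla\Delta\|\preceq\rho$ on $\|\bar x\|\le2\rho$. With Lemma \ref{smooth}, this gives $\|\nabla^2\ml\|\preceq1$. Also $\min_x\ml=\phi(\bar y)$, which is maximized at $y=0$. We start from $(x_0,y_0)=(0,0)$, where $\mathcal R_x\le1$ and $\mathcal R_y=0$.

We check the PL condition. We have $\nabla_x\ml=(1-\chi)\nabla_xF+\vartheta x/\|x\|$, where $\vartheta\ge2(\|x\|-\rho)_+$ and $\vartheta=0$ for $\|x\|\le\rho$. From the definition of $F$, we have $\bar x_i\partial_iF\ge0$ whenever $|\bar x_i|\ge2R$. Therefore
\[
\ip{\nabla_xF}{\bar x}\ge-2R\sqrt{n'}\,\|\nabla_xF\|\ge-\tfrac\rho2\|\nabla_xF\|.
\]
So the cosine between the two parts of $\nabla_x\ml$ is at least $-1/2$, and
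\begin{align}\label{angle}
\|\nabla_x\ml\|^2\ge\tfrac12(1-\chi)^2\|\nabla_xF\|^2+2(\|x\|-\rho)_+^2.
\end{align}
Considering $\chi\le1/2$ and $\chi>1/2$ separately gives $(1-\chi)\Delta\le2(1-\chi)^2\Delta+\chi\bar\Delta$. Moreover $\chi\bar\Delta\preceq(\|x\|-\rho)_+^2$. Lemma \ref{pl} and \eqref{angle} now give $\ml-\phi\preceq H\|\nabla_x\ml\|^2$. Thus Assumptions \ref{a1} and \ref{a2} hold with condition number at most $2^{C_1k}H$, for an absolute constant $C_1$.

\medskip\noindent{\bf Step 2: stationary pairs use late coordinates.}
Let $(x,y)$ be $(\eta/4,r)$-stationary for $\ml$. By \eqref{angle}, $\|x\|\le\rho+1$, so $\chi\le3/\rho^2$. For large $\rho$ it follows that $\|\nabla_xF\|\le\eta/2$ and $\|\nabla_y\ml-\nabla_yF\|\le\eta/4$. The set $Y$ has diameter at most $2\sqrt{BH}$. Hence
\[
\max_{z'\in\mathcal Z}\ip{\nabla_zF}{z'-z}\le\eta r\sqrt{BH}\le\eta H\le H/200.
\]
By Lemma \ref{nonstat} and uniform continuity on compact sets, some late coordinate exceeds $\tau$ in absolute value. This holds for every $\tau>0$ that is small enough in terms of $k$ and $H$.

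\medskip\noindent{\bf Step 3: the oracle.}
At a query $(x,y)$, form $(x^\circ,y^\circ)$ from $(\bar x,\bar y)$ by zeroing all entries of absolute value at most $\tau$. Let $G^\circ$ be the expression for $\nabla\ml$ with $(x^\circ,y^\circ)$ in place of $(\bar x,\bar y)$, keeping $\|x\|$ and $x/\|x\|$ unchanged. Then $\|\nabla\ml-G^\circ\|\le C_0\tau$, where $C_0$ does not depend on $d$ or $\tau$. For $\|x\|\ge2\rho$, we have $G^\circ=\nabla\ml$, and this vector does not depend on the hidden positions.

The oracle tosses four independent coins. Their head probabilities are $\tau$ and $p_j=\min\{1,4c_j/\bar\nu^2\}$ for $j\in\{u,y,w\}$. It modifies $G^\circ$ as follows.
\begin{itemize}
\item If the late coordinates of $(x^\circ,y^\circ)$ vanish, it masks the three groups of Lemma \ref{chain} in the term $(1-\chi)\nabla F(x^\circ,y^\circ)$. Group $j$ is multiplied by $1/p_j$ on heads and by $0$ on tails.
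\item If the $\tau$-coin shows heads, it adds $(\nabla\ml-G^\circ)/\tau$.
\end{itemize}
The answer is unbiased. Its variance is at most $\frac34\bar\nu^2+C_0^2\tau$, which is at most $\bar\nu^2$ for small $\tau$.

\medskip\noindent{\bf Step 4: progress is slow.}
Consider an algorithm that makes $N$ calls. Among the first $j$ calls, let $I_j$ count the heads of the $w$-coin. Let $J_j$ count the heads of the $u$-coin plus $B$ times the heads of the $y$-coin. A coordinate is \emph{known at time $j$} if its rank is at most $J_j$, or if it is some $w_i$ with $i\le I_j$.

Let $\mathcal E$ be the event that $J_N\le HB/8$, $I_N\le H/4$, and the $\tau$-coin never shows heads. By Markov's inequality,
\[
\mathbb P(\mathcal E^c)\le\frac{8N(p_u+Bp_y)}{HB}+\frac{4Np_w}H+N\tau.
\]
This is at most $1/8$ if $\tau$ is small and
\begin{align}\label{budget}
N\le2^{-C_2k}HB\bar\nu^2,
\end{align}
where $C_2$ is a large absolute constant.

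Fix the algorithm's random seed, and fix coins in $\mathcal E$. Both are independent of the hidden positions. Consider a simulated run in which call $j+1$ also zeroes, in $(x^\circ,y^\circ)$, every coordinate not known at time $j$. By Lemma \ref{chain} and induction, its first $j$ answers depend on the positions only through those of the coordinates known at time $j$. The same is true of its next query. We count the output as query $N+1$.

Call query $j+1$ \emph{lucky} if $\|x\|<2\rho$ and some coordinate not known at time $j$ exceeds $\tau$ in absolute value. The simulated and real runs agree up to the first lucky query. A query with $\|x\|<2\rho$ and $y\in Y$ has at most $(4\rho^2+BH)/\tau^2$ entries that exceed $\tau$ in absolute value. Given the known positions, each other position is uniform over at least $d-n'$ slots. So the probability of a lucky query is at most
\[
\frac{(N+1)\,n'\,(4\rho^2+BH)}{\tau^2(d-n')},
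\]
which is at most $1/8$ for large $d$.

On $\mathcal E$ no late coordinate is ever known. If also no query is lucky, then by Step 2 the output is not $(\eta/4,r)$-stationary. Thus the success probability is at most $1/4$ on average over the positions. It is therefore at most $1/4$ for some fixed choice of them.

\medskip\noindent{\bf Step 5: scaling.}
Let $\ell_0\preceq1$ be a Lipschitz constant of $\nabla\ml$. Put $\Lambda=4\epsilon/\eta$ and $\lambda=\ell/(\Lambda\ell_0)$. Use the function $(\Lambda/\lambda)\ml(\lambda x,\lambda y)$ with dual domain $Y/\lambda$. It is $\ell$-smooth and has the same condition number. Gradients and residuals are multiplied by $\Lambda$, so we take $\bar\nu=\nu/\Lambda$ and $\mathcal R_0=\Lambda$.

Suppose $q$ exceeds a large absolute constant, so that $q=\kappa/r^2$. Let $k\ge2$ be the largest integer with $2^{k^2+C_1k+1}\le q$, and let $H=\lfloor2^{-C_1k}\kappa\rfloor$. The condition number is then at most $\kappa$, and $H\ge r^2B$ because $B=2^{k^2}$. Maximality of $k$ gives $q\preceq B$. Also $\kappa\preceq H$, $1/\eta\preceq1$ and $k\le\sqrt{\log_2q}$. So the right side of \eqref{budget} is at least $\kappa q\,e^{-C\sqrt{\log q}}\nu^2/\epsilon^2$, and $\mathcal R_0$ satisfies the stated bound.

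If $q$ is bounded by an absolute constant, it suffices to prove the bound $\Omega(\kappa\nu^2/\epsilon^2)$. Apply the same steps to $F=g(w)$, with no dependence on $y$, with $h=0$, and with $\eta=1/14$. Lemma \ref{short} replaces Lemmas \ref{smooth}--\ref{chain}, and $w_i\partial_ig\ge0$ for $|w_i|\ge4$. Only the group $\{w_{I+1}\}$ is masked, with $c_w=1$. The condition number is $\mathcal O(H)$, and \eqref{budget} becomes $N\le c'H\bar\nu^2$ for an absolute constant $c'$. Taking $H$ to be a small constant multiple of $\kappa$ completes the proof. \qed

\end{document}
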